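# On Social Optima and Nash Equilibria of Finite-Population Mean Field Games: Optimal Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Zhao showed that, in a class of mean field games with $N$ convex agents, the minimizers of a social cost are the solutions of the mean field equations, and hence approximate Nash equilibria. We connect social optima directly to the equilibria of the $N$-agent game, for agents with arbitrary costs, dynamics and control sets. No Slater or strong duality condition is needed. For a smooth, strongly convex system cost on a space of dimension $d$, the optima of a corrected social cost are $\epsilon$-Nash equilibria with $\epsilon=O(\sqrt{\min(d,N)}/N^2)$. For a smooth convex system cost in fixed dimension, $\epsilon=O(N^{-3/2})$. Both errors are below the influence $1/N$ of a single agent, and both are optimal: some games have no equilibrium of higher accuracy. For convex agents and a strongly convex system cost, the error is $O(N^{-2})$ in every dimension, and conversely every exact Nash equilibrium is optimal up to $O(N^{-2})$ per agent.

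## I. Introduction

Mean field games describe many self-interested agents who affect one another only through a population statistic [3], [4]. Two questions about such a game are whether a planner can obtain an equilibrium by optimization, and whether the equilibria are close to the planner's optimum. We study both for $N$ agents who pay a price $F(m)$ depending on their average state $m$.

Li, Zhang and Zhao [1, Theorem 2] treated the case where $F$ is the gradient of a convex system cost $\varphi$. Under convex costs, convex control sets, affine dynamics and a Slater condition, they proved that the social optima are exactly the solutions of the mean field equations. These solutions are $\epsilon$-Nash equilibria with $\epsilon\to0$. Their later paper [2] replaces convexity of the agents by strong duality and obtains $\epsilon=O(N^{-1/2})$. For nonconvex agents, however, the mean field equations may have no solution.

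The planner's problem has since been studied further. Seguret et al. [5] compared the costs $\varphi(\mathbb Em)$ and $\mathbb E\varphi(m)$, and Bonnans et al. [6] bounded the gap between a nonconvex problem and its relaxation. These estimates do not concern incentives. On the side of the game, the error $O(1/N)$ is known for smooth Markov models [8]. Liu, Oudjane and Wan [7] proved that nonconvex Lipschitz aggregative games, with more general costs than ours, have pure $O(\sqrt d/N)$-Nash equilibria. Approximate equilibria can also be obtained by minimizing an $\alpha$-potential; see [9] and its references. For an affine price there is an exact potential, which is classical in Cournot theory [10], [11]. For general nonlinear prices and nonconvex agents, we know of no earlier bound below the order $1/N$.

This paper makes three contributions. First, we link social optima and $\epsilon$-Nash equilibria in both directions without structural assumptions on the agents. Second, for smooth prices we correct the social cost so that its optima are equilibria with error $o(1/N)$. For strongly convex $\varphi$, the correction is found by solving about $\log_2\log_2N$ social problems. For the convex agents of [1], it also yields a converse in which the welfare loss of the *whole population* tends to zero. Third, we show that the errors in Table I cannot be improved by any method.

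**Table I.** Worst-case order of the smallest $\epsilon$ for which an $\epsilon$-Nash equilibrium exists, for smooth prices and arbitrary agents. Social optima attain every entry.

| System cost $\varphi$ | Fixed dimension $d\ge7$ | $d=\infty$ |
|---|---|---|
| strongly convex | $N^{-2}$ | $N^{-3/2}$ |
| convex | $N^{-3/2}$ | $N^{-1}$ |
| not necessarily convex | $N^{-1}$ | $N^{-1}$ |

Section II sets up the model. Section III compares individual and social deviations. Section IV proves the main theorems, and Section V constructs the games that give the lower bounds.

## II. Problem Formulation

### A. The Mean Field Game

Let $N\ge2$, and let $\mathcal X$ be a real separable Hilbert space of dimension $1\le d\le\infty$, with inner product $x\cdot y$. Agent $i$ selects a control $u_i$ from an arbitrary nonempty set $\mathcal U_i$. Its state is a random element $x_i=f_i(u_i,\pi_i)$ of $\mathcal X$, where the noises $\pi_1,\dots,\pi_N$ are mutually independent. For a profile $u=(u_1,\dots,u_N)$, put
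$$m=\frac1N\sum_jx_j,\qquad m_{-i}=\frac1N\sum_{j\ne i}x_j,\qquad \bar m(u)=\mathbb Em .$$
With $v_i(u_i)=\mathbb EV_i(x_i,u_i)$, the cost of agent $i$ is
$$J_i(u)=v_i(u_i)+\mathbb E\big[F(m)\cdot x_i+G(m)\big],\qquad F=\nabla\varphi. \tag{1}$$
The function $\phi$ of [1] is $N\varphi$. The following assumption, whose regularity conditions are those of [2], holds throughout.

**Assumption 1.** Each $v_i$ is finite and bounded below, and $\mathbb E\|x_i\|^2\le R^2$ for every control. The maps $F$ and $\nabla G$ are $L$-Lipschitz, and $\|\nabla G(0)\|\le L$.

Errors below $1/N$ require more smoothness, as Remark 3 will show. We obtain them under the next assumption.

**Assumption 2.** For every control, $\mathbb E\|x_i\|^4\le R^4$. Moreover $G\in C^2$, $\varphi\in C^4$, and $\|D^k\varphi\|\le L$ on $\mathcal X$ for $k=2,3,4$, in operator norm.

We then write $H=D^2\varphi$. We say that *the agents are convex* if each $\mathcal U_i$ is a convex subset of a vector space, $u_i\mapsto x_i$ is affine, and $v_i$ is convex. This is the setting of [1], and we assume it only where stated.

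**Definition 1.** A profile $u$ is an *$\epsilon$-Nash equilibrium* if $J_i(u)\le J_i(w_i,u_{-i})+\epsilon$ for all $i$ and all $w_i\in\mathcal U_i$. It is *$\delta$-optimal* for a function $\Phi$ if $\Phi(u)\le\inf\Phi+\delta$.

As in [1], equilibria consist of admissible controls, with no additional randomization.

The letter $C$ denotes constants depending only on $L$ and $R$, and on $\mu$ when $\varphi$ is assumed $\mu$-strongly convex. They do not depend on $N$ or on the agents. They depend on $d$ only in Section IV-B.

### B. The Social Welfare

The social cost of [1] is
$$S(u)=\sum_iv_i(u_i)+N\varphi(\bar m(u)). \tag{2}$$
The mean field equations require each $u_i$ to minimize $v_i+y\cdot\mathbb Ex_i$ at the fixed price $y=F(\bar m(u))$. They have no solution if, for example, $N$ is odd, $x_i=u_i\in\{-1,1\}$, $v_i=0$ and $F(m)=m$. We therefore work with Definition 1 directly.

We use two refinements of (2):
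$$W(u)=\sum_iv_i(u_i)+\mathbb E\big[N\varphi(m)+G(m)\big], \tag{3}$$
$$W_z(u)=W(u)+\frac1{2N}\sum_i\mathbb E\big[x_i\cdot H(z)x_i\big],\qquad z\in\mathcal X. \tag{4}$$
The last term accounts for each agent's effect on its own price. For affine $F$ it is the quadratic term of the Cournot potential [10], [11]. Here the slope of the price is frozen at a *reference point* $z$. We write
$$v_i^z(u_i)=v_i(u_i)+\frac1{2N}\mathbb E[x_i\cdot H(z)x_i].$$

All three social costs are bounded below. Independence gives $\mathbb E\|m-\bar m\|^2\le R^2/N$, so
$$|W-S-G(0)|\le C,\qquad |W_z-W|\le C. \tag{5}$$
In particular, optima of (3) and (4) are optimal for (2) up to $O(1/N)$ per agent.

### C. Examples

In both examples $\mathcal X=\mathbb R$, $x_i=u_i$, $G=0$ and $N$ is even.

*1) The uncorrected social cost.* Let $F(m)=m$, $v_i(u_i)=(-1)^iu_i/(2N)$ and $\mathcal U_i=[-1,1]$. The only minimizer of $S$ is $u_i=-(-1)^i$. There, each agent gains $1/(16N)$ by multiplying its control by $3/4$. Conversely, $u_i=-(-1)^i/2$ is an exact Nash equilibrium with $S(u)-\inf S=1/4$. So even for convex agents, (2) describes equilibria only to order $1/N$ per agent.

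If instead $\mathcal U_i=\{-1,1\}$, then $u_i=(-1)^i$ is an exact Nash equilibrium. It exceeds the minimum of each of $S$, $W$ and $W_z$ by $1$.

*2) Approximate potentials.* An $\alpha$-potential is a function whose change under every unilateral deviation is within $\alpha$ of the change in the deviator's cost [9].

Let $v_i=0$. Give half of the agents the controls $\{0,1\}$ and the other half $\{0,-1\}$. Starting from zero and moving one agent at a time, switch the first group on, the second on, the first off, and the second off. Over this cycle of $2N$ moves, the deviators' cost changes sum to
$$\kappa_F=F(1/2)+F(-1/2)-2F(0).$$
Hence every $\alpha$-potential has $\alpha\ge|\kappa_F|/(2N)$. To get below $1/N$, we will construct a social cost that is accurate near its own minimizers.

## III. Characterizing the $\epsilon$-Nash Equilibria

We begin with the first-order connection, which needs only Assumption 1. It follows from standard potential and convexity arguments.

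**Theorem 1.**

(i) Every $\delta$-optimal profile for $W$ is a $(\delta+LR^2/N)$-Nash equilibrium.

(ii) If $\varphi$ is convex, every $\epsilon$-Nash equilibrium is $(N\epsilon+C)$-optimal for $S$ and $W$. Under Assumption 2 the same holds for every $W_z$.

*Proof.* Up to a term that does not depend on $u_i$, the difference $J_i-W$ is the expectation of
$$F(m)\cdot x_i-N\big(\varphi(m)-\varphi(m_{-i})\big). \tag{6}$$
This is at most $L\|x_i\|^2/(2N)$ in absolute value, which proves (i).

For (ii), let $u$ be an $\epsilon$-Nash equilibrium with states $x_i$ and average $m$. Let $w$ be any profile, with states $y_i$. Since $y_i$ and $m_{-i}$ are independent,
$$\mathbb E[F(m_{-i}+y_i/N)\cdot y_i]\le \mathbb EF(m_{-i})\cdot\mathbb Ey_i+\frac{LR^2}N\le\mathbb EF(m)\cdot\mathbb Ey_i+\frac{2LR^2}N .$$
Also $|\mathbb EG(m_{-i}+y_i/N)-\mathbb EG(m)|\le C/N$. Summing the equilibrium inequalities gives
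$$\sum_i\big(v_i(u_i)-v_i(w_i)\big)+N\,\mathbb E\big[F(m)\cdot(m-\bar m(w))\big]\le N\epsilon+C .$$
By convexity and Jensen's inequality, the expectation is at least $\varphi(\bar m(u))-\varphi(\bar m(w))$. This proves the claim for $S$, and (5) gives the rest. ∎

The next lemma shows what the correction in (4) achieves.

**Lemma 1.** Let Assumption 2 hold. Suppose $u'$ differs from $u$ only in the control of agent $i$, whose state changes from $x_i$ to $x_i'$. Then
$$\Big|J_i(u')-J_i(u)-\big(W_z(u')-W_z(u)\big)\Big|\le\frac CN\Big(\|\bar m(u)-z\|+\frac1N\Big)\big(\mathbb E\|x_i'-x_i\|^2\big)^{1/2}.$$

*Proof.* Let $g(t)=N\varphi(m_{-i}+tx_i/N)$. The quantity (6) equals
$$g'(1)-g(1)+g(0)=\int_0^1tg''(t)\,dt.$$
Define
$$B(p)=\mathbb EH(m_{-i}+p)-H(z),\qquad q(x)=\int_0^1t\;x\cdot B(tx/N)x\,dt .$$
Neither function depends on $u_i$. By independence, $J_i-W_z$ equals $\mathbb Eq(x_i)/N$ plus a term that does not depend on $u_i$.

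Expand $H$ around $\mathbb Em_{-i}$. The linear term has mean zero, so
$$\|B(0)\|\le L\|\mathbb Em_{-i}-z\|+\frac L2\mathbb E\|m_{-i}-\mathbb Em_{-i}\|^2\le C\Big(\|\bar m(u)-z\|+\frac1N\Big).$$
The map $B$ is $L$-Lipschitz. With $M=\|x\|+\|x'\|$, it follows that
$$|q(x')-q(x)|\le\big(\|B(0)\|M+LM^2/N\big)\|x'-x\| .$$
The Cauchy–Schwarz inequality and the fourth moment bound finish the proof. ∎

## IV. Connection to Social Welfare Optimization

Assumption 2 holds throughout this section. In view of Lemma 1, we seek a point $z$ such that all near-optimal profiles for $W_z$ have mean close to $z$. The difficulty is that, for nonconvex agents, optima need not be unique or continuous in $z$.

We first separate the mean from the fluctuations. Put
$$Q(u)=\frac1N\sum_i\operatorname{Cov}(x_i),\qquad h(y,Q)=G(y)+\tfrac12\operatorname{tr}\big(H(y)Q\big).$$
The operator $Q(u)$ is positive semidefinite, with trace at most $R^2$.

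**Lemma 2.** For all $u$ and $z$,
$$\Big|W_z(u)-\sum_iv_i^z(u_i)-N\varphi(\bar m(u))-h\big(\bar m(u),Q(u)\big)\Big|\le\frac CN .$$

*Proof.* Let $\tilde x_i=x_i-\mathbb Ex_i$ and $\zeta=m-\bar m=\frac1N\sum_i\tilde x_i$. A multilinear expression in the $\tilde x_i$ has mean zero if some index occurs exactly once. Hence $\operatorname{Cov}\zeta=Q(u)/N$, $\mathbb E\|\zeta\|^4\le C/N^2$, and
$$\big|\mathbb ED^3\varphi(\bar m)[\zeta,\zeta,\zeta]\big|\le \frac L{N^3}\sum_i\mathbb E\|\tilde x_i\|^3\le\frac C{N^2}.$$
Now expand $N\varphi$ to third order and $G$ to first order around $\bar m$. ∎

For nonconvex agents, the midpoint of two profiles is not available. We replace it by an exchange of controls, using a classical vector balancing argument [12]. Related Shapley–Folkman roundings appear in [6], [7].

**Lemma 3.** Let $s_i$ map $\mathcal U_i$ into a Hilbert space of dimension $D$, with $\|s_i\|\le M$, and put $s(u)=\frac1N\sum_is_i(u_i)$. For any profiles $u,w$ there are profiles $u^+,u^-$ such that each pair $(u_i^+,u_i^-)$ equals $(u_i,w_i)$ or $(w_i,u_i)$, and
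$$s(u^\pm)=\frac{s(u)+s(w)}2\pm\eta,\qquad\|\eta\|\le\frac{M\sqrt{\min(D,N)}}N .$$

*Proof.* Let $a_i=(s_i(u_i)-s_i(w_i))/2$. Take an extreme point $t$ of the nonempty polytope $\{t\in[-1,1]^N:\sum_it_ia_i=0\}$. The vectors $a_i$ with $|t_i|<1$ are linearly independent, so there are at most $\min(D,N)$ of them. Independent signs $\sigma_i$ with means $t_i$ satisfy
$$\mathbb E\Big\|\sum_i\sigma_ia_i\Big\|^2=\sum_i(1-t_i^2)\|a_i\|^2\le M^2\min(D,N).$$
Fix signs that meet this bound. Take $(u_i^+,u_i^-)=(u_i,w_i)$ if $\sigma_i=1$, and $(w_i,u_i)$ otherwise. ∎

### A. Strongly Convex System Cost

In this subsection $\varphi$ is $\mu$-strongly convex with $\mu>0$. Set $d_*=1$ if the agents are convex, and $d_*=\min(d,N)$ otherwise.

**Lemma 4.** If $u$ and $w$ are $\delta$-optimal for $W_z$, then
$$\|\bar m(u)-\bar m(w)\|^2\le C\Big(\frac\delta N+\frac{d_*}{N^2}\Big).$$

*Proof.* Let $\Delta=\|\bar m(u)-\bar m(w)\|$, and let $y_0$ be the midpoint of the two means. For any profile $u'$, define
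$$A(u')=\sum_iv_i^z(u_i')+h(y_0,Q(u')).$$
This is a constant plus a sum of one-agent terms. Since $h(\cdot,Q(u'))$ is $C$-Lipschitz on the ball of radius $R$, Lemma 2 gives
$$\big|W_z(u')-A(u')-N\varphi(\bar m(u'))\big|\le C\big(\|\bar m(u')-y_0\|+1/N\big). \tag{7}$$

For general agents, take $u^\pm$ from Lemma 3 with $s_i=\mathbb Ex_i$. For convex agents, take $u^+=u^-=(u+w)/2$, and note that $A$ is convex because $H\succeq0$. In both cases
$$A(u^+)+A(u^-)\le A(u)+A(w),\qquad\bar m(u^\pm)=y_0\pm\eta,\qquad\|\eta\|\le R\sqrt{d_*}/N .$$
Smoothness and strong convexity give
$$\varphi(y_0+\eta)+\varphi(y_0-\eta)\le2\varphi(y_0)+L\|\eta\|^2,$$
$$\varphi(\bar m(u))+\varphi(\bar m(w))\ge2\varphi(y_0)+\mu\Delta^2/4 .$$
Applying (7) to the four profiles, we obtain
$$\begin{aligned}-2\delta&\le W_z(u^+)+W_z(u^-)-W_z(u)-W_z(w)\\&\le-\frac{N\mu}4\Delta^2+NL\|\eta\|^2+C\Big(\Delta+\|\eta\|+\frac1N\Big).\end{aligned}$$
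The claim follows from $C\Delta\le N\mu\Delta^2/8+2C^2/(N\mu)$. ∎

The reference point is computed by the iteration
$$z_0=0,\qquad u^k\text{ is any $N^{-2}$-optimal profile for }W_{z_k},\qquad z_{k+1}=\bar m(u^k). \tag{8}$$

**Lemma 5.** Let $z=z_k$ with $k\ge\log_2\log_2N$. Every $\delta$-optimal profile $u$ for $W_z$ satisfies
$$\|\bar m(u)-z\|\le C\big(\sqrt{\delta/N}+\sqrt{d_*}/N\big).$$

*Proof.* Let $\rho_l=\|z_{l+1}-z_l\|$. For $l\ge1$ we have $|W_{z_l}-W_{z_{l-1}}|\le LR^2\rho_{l-1}/2$. So both $u^{l-1}$ and $u^l$ are $(N^{-2}+LR^2\rho_{l-1})$-optimal for $W_{z_l}$. By Lemma 4,
$$\rho_l^2\le C\big(\rho_{l-1}/N+d_*/N^2\big).$$
Put $\rho=C_1\sqrt{d_*}/N$, with $C_1\ge R$ so large that this implies $\rho_l^2\le\rho\max(\rho,\rho_{l-1})$.

The numbers $b_l=\max(1,\rho_l/\rho)$ satisfy $b_l\le\sqrt{b_{l-1}}$. Also $b_0\le N$, because $\rho_0\le R$. Thus $b_k\le N^{2^{-k}}\le2$, and so $\|\bar m(u^k)-z\|\le2\rho$. Finally, apply Lemma 4 to $u$ and $u^k$. ∎

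We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varphi$ be $\mu$-strongly convex. Let $z=z_k$ be given by (8), with $k\ge\log_2\log_2N$.

(i) For arbitrary agents, every $\delta$-optimal profile for $W_z$ is an $\epsilon$-Nash equilibrium with
$$\epsilon=2\delta+C\,\frac{\sqrt{\min(d,N)}}{N^2}.$$

(ii) For convex agents, the same holds with $\epsilon=2\delta+C/N^2$ in every dimension. Conversely, for every $\epsilon\ge0$, every $\epsilon$-Nash equilibrium $u$ satisfies
$$W_z(u)-\inf W_z\le C\Big(N\epsilon+\sqrt{N\epsilon}+\frac1N\Big).$$

*Proof.* By Lemmas 1 and 5, a deviation from a $\delta$-optimal profile gains at most
$$\delta+C\sqrt\delta\,N^{-3/2}+C\sqrt{d_*}\,N^{-2}.$$
The middle term is at most $\delta+C^2N^{-3}/4$. This proves (i) and the first claim of (ii).

We turn to the converse. If $N<2L/\mu$, it follows from Theorem 1(ii) after enlarging $C$. Otherwise $\Psi=N\varphi+G$ is $(N\mu/2)$-strongly convex, and its gradient is $(N+1)L$-Lipschitz.

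Let $u$ be an $\epsilon$-Nash equilibrium with states $x_i$ and average $m$. Let $w=u^k$, with states $y_i$. Put $\Delta=\|\bar m(u)-\bar m(w)\|$ and
$$g_i=v_i^z(w_i)-v_i^z(u_i)+\frac1N\mathbb E\big[\nabla\Psi(m)\cdot(y_i-x_i)\big].$$
Lemma 5, applied to $w$, gives $\|\bar m(u)-z\|\le\Delta+C/N$.

Suppose agent $i$ deviates to $(1-t)u_i+tw_i$, where $0<t\le1$. Its state changes by $t(y_i-x_i)$. Since $v_i^z$ is convex, $W_z$ increases by at most $tg_i+Ct^2/N$. The equilibrium inequality and Lemma 1 give
$$-\epsilon\le tg_i+\frac{Ct^2}N+\frac{Ct}N\Big(\Delta+\frac1N\Big). \tag{9}$$
On the other hand, strong convexity of $\Psi$ and Jensen's inequality give
$$W_z(w)-W_z(u)\ge\sum_ig_i+\frac{N\mu}4\Delta^2 .$$
Divide (9) by $t$, sum over $i$, and combine the two inequalities:
$$W_z(u)-W_z(w)\le\frac{N\epsilon}t+Ct+\frac CN+C\Delta-\frac{N\mu}4\Delta^2 .$$
The last two terms sum to at most $C^2/(N\mu)$. Take $t=\min(1,\sqrt{N\epsilon})$, or let $t\to0$ if $\epsilon=0$. Since $w$ is $N^{-2}$-optimal, the proof is complete. ∎

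**Remark 1.** For convex agents and $N\ge L/\mu$, minimizing $W_z$ is a convex problem, as in [1]. Its solutions are $O(N^{-2})$-Nash equilibria, and all exact Nash equilibria solve it up to $O(N^{-2})$ per agent. By Example 1, each statement is better by a factor $N$ than what is possible for $S$. The second half of that example shows that, for nonconvex agents, the constant term in Theorem 1(ii) cannot be replaced by $o(1)$.

### B. Convex System Cost

Without strong convexity, near-optimal profiles can have distant means. In finite dimension, a bounded penalty restores enough stability. Let $s(u)=(\bar m(u),Q(u))$. It lies in the compact convex set
$$\mathcal K=\{(y,Q):\|y\|\le R,\ Q\succeq0,\ \operatorname{tr}Q\le R^2\},$$
on which we use the norm $(\|y\|^2+\operatorname{tr}Q^2)^{1/2}$. Fix $\kappa=\kappa(L,R,d)>0$ such that $D^2h+2\kappa I\succeq I$ on $\mathcal K$. For $\theta=(z,\Sigma)\in\mathcal K$, define
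$$\widetilde W_\theta(u)=W_z(u)+\kappa\|s(u)-\theta\|^2 .$$

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\varphi$ be convex, and let $d<\infty$. For arbitrary agents, there is $\theta\in\mathcal K$ such that every $\delta$-optimal profile for $\widetilde W_\theta$ is a $(2\delta+CN^{-3/2})$-Nash equilibrium. Conversely, every $\epsilon$-Nash equilibrium is $(N\epsilon+C)$-optimal for $\widetilde W_\theta$. Here $C=C(L,R,d)$.

*Proof.* The converse follows from Theorem 1(ii), since the penalty is bounded.

*Step 1: stability.* Fix $\theta$. For $s=(y,Q)$, put $\Gamma(s)=N\varphi(y)+h(s)+\kappa\|s-\theta\|^2$. On $\mathcal K$ we have $I\preceq D^2\Gamma\preceq CN\,I$. By Lemma 2,
$$\Big|\widetilde W_\theta(u)-\sum_iv_i^z(u_i)-\Gamma(s(u))\Big|\le C/N .$$
Let $u,w$ be $\delta$-optimal. Lemma 3 with $s_i=(\mathbb Ex_i,\operatorname{Cov}x_i)$ gives profiles $u^\pm$ with $\|\eta\|\le C/N$. The terms $v_i^z$ cancel in the comparison
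$$\begin{aligned}-2\delta&\le\widetilde W_\theta(u^+)+\widetilde W_\theta(u^-)-\widetilde W_\theta(u)-\widetilde W_\theta(w)\\&\le-\tfrac14\|s(u)-s(w)\|^2+CN\|\eta\|^2+C/N .\end{aligned}$$
Therefore
$$\|s(u)-s(w)\|\le C\sqrt{\delta+1/N}. \tag{10}$$

*Step 2: choice of $\theta$.* We use Browder's partition of unity argument [13]. The functions $\theta\mapsto\widetilde W_\theta(u)$ are Lipschitz uniformly in $u$, so their infimum is continuous. The sets
$$O_u=\{\theta\in\mathcal K:\widetilde W_\theta(u)<\inf\widetilde W_\theta+1/N\}$$
therefore form an open cover of $\mathcal K$. Choose a finite subcover $(O_{w^l})$ and a subordinate continuous partition of unity $(\chi_l)$.

By Brouwer's theorem, the map $\theta\mapsto\sum_l\chi_l(\theta)s(w^l)$ has a fixed point $\theta\in\mathcal K$. This point is a convex combination of values $s(w^l)$ for which $w^l$ is $(1/N)$-optimal for $\widetilde W_\theta$. By (10), every $\delta$-optimal $u$ satisfies
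$$\|s(u)-\theta\|\le C\sqrt{\delta+1/N}.$$

*Step 3: deviations.* A unilateral deviation moves $s(u)$ by at most $C/N$. It thus changes the penalty by at most $\frac CN(\|s(u)-\theta\|+1/N)$. By Lemma 1, the deviator gains at most
$$\delta+\frac CN\sqrt{\delta+1/N}\le2\delta+C'N^{-3/2}.\qquad∎$$

## V. Case Studies: Optimality of the Error Bounds

This section constructs games in which no profile is a more accurate equilibrium, in order of magnitude, than the social optima above. We identify $\mathbb C$ with the Euclidean plane. A dot is the real inner product, and $\mathrm i$ is the imaginary unit. A hat denotes an average over agents $1,\dots,n$, as in $\hat\xi=\frac1n\sum_{j=1}^n\xi_j$.

### A. Building Blocks

In the first lemma a leader wants to align with a group of followers, while the followers want to keep an angle from the leader.

**Lemma 6.** Let $\delta_0=10^{-6}$, $n\ge2$ and $\beta>0$. Let $\lambda\in\mathbb C$ satisfy $|\lambda|\le1/2$ and $\operatorname{Im}\lambda\ge1/8$. Suppose agents $0,\dots,n$ choose points $\xi_j$ of the unit circle, and every other agent has a single control. Suppose that, after subtracting constants, the costs satisfy
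$$J_0=-n\beta\,\xi_0\cdot\hat\xi,\qquad\big|J_j+\beta\,\xi_j\cdot(\xi_0-\lambda\hat\xi)\big|\le\delta_0\beta\quad(1\le j\le n)$$
at every profile. Then there is no $\delta_0\beta$-Nash equilibrium.

*Proof.* Suppose there is one, and put $\tau=\sqrt{12\delta_0}$. The vector $g_j=\xi_0-\lambda(\hat\xi-\xi_j/n)$ does not depend on $\xi_j$, and $1/2\le|g_j|\le3/2$. Since $\xi_j\cdot\lambda\xi_j=\operatorname{Re}\lambda$ is constant, the deviation to $g_j/|g_j|$ shows that $\xi_j\cdot g_j\ge|g_j|-3\delta_0$. Hence
$$\big|\xi_j-g_j/|g_j|\big|\le\tau. \tag{11}$$

Normalization is $2$-Lipschitz on $\{|g|\ge1/2\}$, and $|g_j-g_k|\le|\xi_j-\xi_k|/4$. Any two followers therefore satisfy $|\xi_j-\xi_k|\le2\tau+|\xi_j-\xi_k|/2$. In particular, $|\hat\xi-\xi_1|\le4\tau$.

The leader's deviation to $\xi_1$ gives $|\xi_0-\hat\xi|^2\le|\xi_1-\hat\xi|^2+2\delta_0$. It follows that $|\xi_0-\xi_1|\le9\tau$.

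These inequalities are invariant under a common rotation, so we may take $\xi_1=1$. Then $|g_1-1+\lambda(1-1/n)|\le11\tau$, while (11) gives $|\operatorname{Im}g_1|\le3\tau/2$. Thus
$$1/16\le(1-1/n)\operatorname{Im}\lambda\le12.5\,\tau<0.05,$$
a contradiction. ∎

**Lemma 7.** Let $P$ be a smooth function on a Hilbert space. Suppose that on $\{\|y\|\le1/16\}$ it is convex and its derivatives of orders $0,\dots,4$ are bounded by $M$. Then there is a smooth convex function $P^{\rm e}$ on the whole space that equals $P$ on $\{\|y\|\le1/64\}$. Its derivatives of orders $2,3,4$ are bounded in terms of $M$ only.

*Proof.* Fix a smooth function $\chi$ with $\chi(t)=1$ for $t\le32^{-2}$ and $\chi(t)=0$ for $t\ge20^{-2}$. Fix a smooth convex function $\omega$ with $\omega(t)=0$ for $t\le64^{-2}$ and $\omega'(t)=1$ for $t\ge32^{-2}$. Put
$$P^{\rm e}(y)=\chi(\|y\|^2)P(y)+\Lambda\,\omega(\|y\|^2).$$
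For $\|y\|\le1/32$, both terms have positive semidefinite Hessians. Elsewhere the Hessian of the second term is at least $2\Lambda I$. It dominates that of the first term once $\Lambda$ is large in terms of $M$. The derivative bounds follow from the formula. ∎

The last block is the polynomial
$$\psi(a,b,p)=\tfrac12\big(a^2+\|b\|^2\big)\big(1+4\|p\|^2\big)+a\,b\cdot p$$
on $\mathbb R\times\mathcal H\times\mathcal H$, where $\mathcal H$ is any Hilbert space.

**Lemma 8.** The function $\psi$ satisfies the hypotheses of Lemma 7 with an absolute constant $M$.

Let $\nu=n/N\le1/200$. Suppose agents $j=1,\dots,n$ have states $x_j=(\sigma_j,\sigma_jb_j,p_j)$, where the $\sigma_j$ are independent uniform signs and $b_j,p_j$ are deterministic vectors of norm at most $2$. Suppose the other states are zero. Then
$$\Big|\mathbb E[\nabla\psi^{\rm e}(m)\cdot x_j]-\frac{1+\|b_j\|^2}N-\frac\nu N\big(2b_j\cdot\hat p+\hat b\cdot p_j\big)\Big|\le\frac{160\nu^2}N. \tag{12}$$

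*Proof.* For a direction $(a',b',p')$, put $X=\|(a',b')\|$ and $Y=\|(a,b)\|\,\|p'\|$. If $\|p\|\le1/16$, the second derivative of $\psi$ in this direction is at least
$$(1-\|p\|)X^2-(2+16\|p\|)XY+4Y^2\ge\tfrac{15}{16}X^2-3XY+4Y^2\ge0 .$$
This proves convexity. The derivative bounds do not depend on $\mathcal H$.

Write $m=(a,b,p)$. Since $\|m\|\le3\nu<1/64$, we may differentiate $\psi$ in place of $\psi^{\rm e}$:
$$\begin{aligned}\nabla\psi(m)\cdot x_j={}&(1+4\|p\|^2)\,\sigma_j(a+b\cdot b_j)+4(a^2+\|b\|^2)\,p\cdot p_j\\&+\sigma_j\,b\cdot p+\sigma_ja\,b_j\cdot p+a\,b\cdot p_j .\end{aligned}$$
Here $p=\nu\hat p$ is deterministic, and
$$\mathbb E[\sigma_ja]=\frac1N,\quad\mathbb E[\sigma_jb]=\frac{b_j}N,\quad\mathbb E[ab]=\frac{\nu\hat b}N,\quad\mathbb E\big[a^2+\|b\|^2\big]\le\frac{5\nu}N .$$
The two terms carrying the factor $4$ each contribute at most $80\nu^2/N$ in absolute value. The remaining terms give the main expression in (12). ∎

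### B. Games Without Accurate Equilibria

We also use a theorem of Lin and Sternfeld [14]: if a convex subset $K$ of a normed space is not totally bounded, there is a Lipschitz map $T:K\to K$ with $\inf_{\xi\in K}\|T(\xi)-\xi\|>0$.

**Theorem 4.** There are absolute constants $L,R,c,N_0>0$ with the following property. Let $N\ge N_0$ and $7\le d\le\infty$. In each case below, some game satisfying Assumptions 1 and 2, with $G=0$, has no $\epsilon$-Nash equilibrium.

(a) $\varphi$ is $\frac12$-strongly convex and $\epsilon=c\sqrt{\min(d,N)}/N^2$.

(b) $\varphi$ is convex and $\epsilon=cN^{-3/2}$.

(c) $\varphi$ is not required to be convex and $\epsilon=c/N$.

(d) $\varphi$ is convex, $d=\infty$ and $\epsilon=c/N$.

*Proof.* It suffices to use at most $d$ dimensions, because unused coordinates can be added with system cost $\frac12\|\cdot\|^2$. Agents that are not mentioned have the single state $0$. All states below have norm at most $R=3$. In (a)–(c), all $v_i$ vanish, and agents $0,\dots,n$ choose points $\xi_j$ of the unit circle.

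*(a)* Let $n=\lfloor\min(d,N)/3\rfloor\ge2$. For $y=(a,b)\in\mathbb R^n\times\mathbb C^n$, put
$$\ell(b)=\frac1{\sqrt n}\sum_kb_k,\qquad P(y)=\tfrac14\|y\|^2+\sum_ja_j\,\big(b_j\cdot\mathrm i\,\ell(b)\big).$$
By Cauchy–Schwarz, the cubic term is the diagonal of a trilinear form of norm at most $1$. Its Hessian therefore has norm at most $6\|y\|$, and Lemma 7 applies uniformly in $n$. Take $\varphi=P^{\rm e}+\frac14\|y\|^2$.

Let $e_j$ be the standard basis vectors, and put $\gamma=4\sqrt n/N$. Follower $j$ has state $(e_j,\xi_je_j)$. The leader has state $(0,-\gamma\xi_0\sum_ke_k)$. Another $n$ agents have the fixed states $(-e_j,0)$. Then
$$m=(0,b),\qquad b_j=(\xi_j-\gamma\xi_0)/N.$$
For large $N$ we have $\|m\|<1/64$, so $F(m)=\big((b_j\cdot\mathrm i\,\ell(b))_j,\ b\big)$. With $\beta=\gamma/N=4\sqrt n/N^2$, the costs are
$$J_0=n\beta\gamma-n\beta\,\xi_0\cdot\hat\xi,$$
$$J_j=\frac1N-\beta\,\xi_j\cdot\xi_0+\frac\beta4(\xi_j-\gamma\xi_0)\cdot\mathrm i(\hat\xi-\gamma\xi_0).$$
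Since $\gamma\le4/\sqrt N$, Lemma 6 applies for large $N$ with $\lambda=\mathrm i/4$.

*(b)* Use coordinates $(a,b,p,q)\in\mathbb R\times\mathbb C^3$. Take
$$\varphi=\psi^{\rm e}(a,b,p)+\tfrac12|q|^2,\qquad n=\lfloor\sqrt N/4\rfloor,$$
and the states
$$x_0=(0,0,0,\xi_0),\qquad x_j=\Big(\sigma_j,\,-\sigma_j\mathrm i\xi_j,\,\xi_j,\,-\frac{\xi_j}{4n}\Big).$$
Here the random signs $\sigma_j$ are the agents' noises. In Lemma 8 we have $b_j=-\mathrm i\xi_j$ and $p_j=\xi_j$, so
$$2b_j\cdot\hat p+\hat b\cdot p_j=\xi_j\cdot\mathrm i\hat\xi. \tag{13}$$
The last coordinate of $m$ is $(\xi_0-\hat\xi/4)/N$. Put $\beta=1/(4nN)$ and $\lambda=\frac14+\frac{4n^2}N\mathrm i$. By (12) and (13),
$$J_0=\frac1N-n\beta\,\xi_0\cdot\hat\xi,\qquad\Big|J_j-\frac2N+\beta\,\xi_j\cdot(\xi_0-\lambda\hat\xi)\Big|\le\frac{10}{N^2}.$$
We have $\beta\ge N^{-3/2}$ and $\lambda\to(1+\mathrm i)/4$. So Lemma 6 applies for large $N$.

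*(c)* On the same space, take $\varphi=\psi^{\rm e}(a,b,p)-p\cdot q$, $n=\lfloor\delta_0N/40\rfloor$ and $\nu=n/N$. The states are
$$x_0=(0,0,0,4\nu\xi_0),\qquad x_j=(\sigma_j,\,-\sigma_j\mathrm i\xi_j,\,\xi_j,\,0).$$
With $\beta=4\nu/N$, equations (12) and (13) give
$$J_0=-n\beta\,\xi_0\cdot\hat\xi,\qquad\Big|J_j-\frac2N+\beta\,\xi_j\cdot\Big(\xi_0-\frac{\mathrm i}4\hat\xi\Big)\Big|\le40\nu\beta\le\delta_0\beta .$$
Lemma 6 applies, and $\beta$ is of order $1/N$.

*(d)* Let $\mathcal B$ be the closed unit ball of $\ell^2$. By [14], there are constants $\Lambda,\tau>0$ and a $\Lambda$-Lipschitz map $T:\mathcal B\to\mathcal B$ with $\|T(\xi)-\xi\|\ge\tau$ on $\mathcal B$.

Take $\mathcal H=\ell^2\times\ell^2$ and $\varphi=\psi^{\rm e}$. Let $n=\lfloor\nu_0N\rfloor$ and $\nu=n/N$, where $0<\nu_0\le1/200$ is fixed below. Agent $j\in\{1,\dots,n\}$ chooses $\xi_j\in\mathcal B$. Its state is that of Lemma 8, with
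$$b_j=\tfrac13\big(-2\xi_j,\,T(\xi_j)\big),\qquad p_j=\big(T(\xi_j),\,\xi_j\big),$$
and its private cost is
$$v_j=\frac\nu{2N}\|\xi_j\|^2-\frac{1+\|b_j\|^2}N .$$
Put $y=\frac1n\sum_kT(\xi_k)\in\mathcal B$. Then $2b_j\cdot\hat p+\hat b\cdot p_j=-\xi_j\cdot y$, so (12) becomes
$$\Big|\frac N\nu J_j-\tfrac12\|\xi_j\|^2+\xi_j\cdot y\Big|\le160\nu .$$

Suppose a $(\nu^2/N)$-Nash equilibrium exists. Agent $j$ may deviate to the current value of $y$, which moves $y$ by at most $2/n$. Hence $\frac12\|\xi_j-y\|^2\le321\nu+2/n$ for every $j\le n$. It follows that
$$\tau\le\|T(y)-y\|\le\frac1n\sum_j\|T(y)-T(\xi_j)\|\le\Lambda\sqrt{642\nu+4/n}.$$
This is false for a sufficiently small fixed $\nu_0$ and all large $N$. ∎

**Remark 2.** Theorems 1(i), 2(i) and 3, with $\delta=N^{-2}$, give the upper bounds in Table I. Theorem 4 gives the lower bounds. For strongly convex $\varphi$, the bounds match jointly in $N$ and $d$.

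**Remark 3.** Under Assumption 1 alone, the order $1/N$ in Theorem 1(i) is optimal, even for strongly convex $\varphi$ and fixed $d$. Take game (a) with $N_0$ agents and $d=7$. Add $N-N_0$ agents with state $0$, and replace $\varphi(y)$ by $t^2\varphi(y/t)$, where $t=N_0/N$. This preserves the Lipschitz constant of $F$ and the modulus of strong convexity, and it multiplies every cost by $t$. So the new game has no $(c'/N)$-Nash equilibrium, for an absolute constant $c'>0$.

## VI. Conclusion

The link between social optima and equilibria found in [1] extends to arbitrary agents, including games whose mean field equations have no solution. After a bounded correction of the social cost, its optima are equilibria of the best possible worst-case accuracy. That accuracy is determined by the curvature of the system cost and the dimension of the state space.

Several questions remain open. Theorem 4 does not cover $d<7$, and we have not determined how the constant in Theorem 3 must grow with $d$. The lower bounds use nonconvex agents, so we do not claim that Theorem 2(ii) is optimal. Finally, iteration (8) needs few social problems, but each of them may be hard to solve when the agents are nonconvex.
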